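# Sparse Group Testing Codes That Carry Data: A Square-Root Law for Zero-Error Random Access

Claude

*Autonomous unpublished manuscript*

## Abstract

Group testing codes with few ones per column let an access point discover up to $d$ active devices out of $n$, with zero error, over a Boolean OR channel. If each active device must also deliver one of $m$ messages, the same codes can be used with $nm$ columns. With at most $w$ pulses per codeword, and $d,w$ fixed, this takes $t=\Theta((nm)^{1/\lceil w/d\rceil})$ slots.

We determine how far this can be improved. Under cover decoding, for fixed $d\ge2$ and $w$, and all $n>d$ and $m\geq 1$, the optimal length has order
$$\min_{0\le l<w/(h+1)} n^{1/(l+1)}\,m^{1/(w-hl)},\qquad h=d-1 .$$
Under arbitrary decoding, for $d\ge 9$ and $m\ge n^{d/2+4}$, the same formula gives the optimal exponent with $h=\lfloor (d-1)/2\rfloor$. Thus separability, which saves at most one unit of $d$ in ordinary group testing, halves $d$ for long packets. In terms of energy, let $n=t^a$ and $m=t^b$ with $t\to\infty$. When $b/a$ is above an explicit threshold, the least number of pulses is within $d$ of $(\sqrt b+\sqrt{ha})^2$ in both settings. Below the threshold it follows a linear law, which we also determine. A disjunct matrix needs about $d(a+b)$ pulses.

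## I. Introduction

Non-adaptive group testing has long been used for multiple access [3]. Each of $n$ devices is given a binary signature of length $t$. At most $d$ of them transmit, and the receiver learns which slots contain a pulse. The energy that a device spends is proportional to the weight $w$ of its signature.

Inan, Kairouz and Özgür [1] studied this problem for small $w$. They showed that the Kautz–Singleton construction with weight $w=ld+1$ has length $(ld+1)n^{1/(l+1)}$ for suitable $n$, and that the exponent of $n$ is optimal among disjunct matrices. They also proposed their framework for discovering devices and receiving their data at the same time [1, Sec. V], [2].

The direct way to send data is to give each device $m$ columns of a disjunct matrix, one per message. A data bit then costs as much energy as an identity bit. However, a device sends only one message at a time, so the matrix guards against many patterns that never occur. Time division exploits this fact, but it needs $t\ge n$. We ask how much can be gained in general.

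For integers $h\ge0$ define
$$T_h(n,m,w)=\min_{\substack{l\in\mathbb Z\\ 0\le l<w/(h+1)}} n^{\frac1{l+1}}\;m^{\frac1{w-hl}} .\tag{1}$$

Our first result concerns the cover decoder of [1]. For all $n>d\ge2$ and all $m,w$, the optimal length lies between $T_{d-1}/(6d)$ and $4w^3T_{d-1}$. The term $l=0$ of (1) is time division. When $w\equiv1\pmod d$, the last term is the construction of [1] with $nm$ columns. The terms in between beat both by a polynomial factor for suitable $n,m$. The result extends to noisy outcomes.

Our second result allows any decoder. Put $h=\lfloor (d-1)/2\rfloor$. The length is always at least $T_h/(6d)$. If $m\ge n^{d/2+4}$, this bound is attained up to a factor polynomial in $d,w$ for odd $d\ge5$. For even $d\geq10$ and fixed $d,w$, it is attained up to a factor $T_h^{o(1)}$. So for long packets the best decoder faces only half of the interference, and $2h+2$ active devices have the same exponent as $2h+1$ when $h\ge4$.

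Our third result is the energy cost. Let $n=t^a$ and $m=t^b$, with $a,b,d$ fixed and $t\to\infty$. Discovery alone costs about $da$ pulses, and a lone device needs about $b$ pulses for its data. These costs do not add. For odd $d\ge5$, the least number of pulses over all zero-error codes and decoders is within $d$ of
$$\begin{cases}(d-1)a+2b, & b\le \frac{d-1}2\,a,\\[2pt] \Big(\sqrt b+\sqrt{\tfrac{d-1}{2}\,a}\Big)^2, & b\ge \frac{d-1}2\,a.\end{cases}$$
Similar laws hold for even $d\ge10$, and for cover decoding with any $d\ge2$. As $b$ grows, the saving over a disjunct matrix tends to a factor of $d$.

### A. Comparison with Prior Work

For ordinary matrices with fixed $d,w$, the optimal exponent of disjunct matrices goes back to Erdős, Frankl and Füredi [4], and the constant to Frankl and Füredi [5]. Separable matrices were treated by Shangguan and Tamo [6]. Liu, Shangguan and Zhang [7] recently found their sharp asymptotics for almost all $d,w\ge3$. These results leave little room to improve the matrix itself. Table I compares them with ours.

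| Scheme | Length | Pulses, up to an additive $d$ |
|---|---|---|
| Disjunct matrix with $nm$ columns [1], [4], [5] | $\Theta((nm)^{1/\lceil w/d\rceil})$ | $d(a+b)$ |
| Separable matrix with $nm$ columns [6], [7] | $\Omega((nm)^{1/\lceil w/(d-1)\rceil})$ | at least $(d-1)(a+b)$ |
| This paper, cover decoder | $\Theta(T_{d-1})$ | $(\sqrt b+\sqrt{(d-1)a})^2$ |
| This paper, any decoder | $T_{\lfloor (d-1)/2\rfloor}^{1+o(1)}$ | $(\sqrt b+\sqrt{\lfloor (d-1)/2\rfloor a})^2$ |

*Table I. Comparison for fixed $d\ge9$ and $w$, with $m\ge n^{d/2+4}$. The last two rows are optimal.*

Joint discovery and data transmission over the OR channel has been analysed with random codebooks and vanishing error probability [8], [9]. We know of no earlier matching bounds for the zero-error problem with a weight limit.

Several of our tools have precedents.

- Protecting a hopping pattern with an erasure code is classical on the collision channel [10]. The construction in Theorem 1 is of this kind, so the main content of that theorem is its converse.
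- The converse develops the private-set arguments of [1], [4]. Dividing the interferers between two codewords appears in the bound for cancellative hypergraphs in [6].
- Lemma 3 is the deletion argument of Brown, Erdős and Sós [11]. Lemma 4 follows the use of such hypergraphs in [6], [7].
- Successive cancellation is familiar from coded slotted ALOHA [12].
- For even $d$ we use Behrend's sphere method [13] in the manner of Ruzsa and Szemerédi [14]. Prescribed inner products also appear in [15]. Füredi and Ruszinkó [16] excluded triangles and $w\times w$ grids to build separable matrices, whereas we must exclude smaller grids.

### B. Paper Organization

Section II defines the model. Section III proves the bounds on the length, and Section IV describes the decoders. Section V derives the energy law, and Section VI lists what remains open. The constructions for even $d$ are in the Appendix.

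## II. Preliminaries

Write $[n]=\{1,\dots,n\}$, and identify a binary vector with its support. Throughout, $n>d\ge2$ and $m,w\ge1$.

### A. Joint Discovery and Data Transmission

A *code* of length $t$ assigns to each device $i\in[n]$ and message $\mu\in[m]$ a codeword $M_{i,\mu}\subseteq[t]$ of size at most $w$. A *transmission* is a set $X\subseteq[n]\times[m]$ of at most $d$ pairs with distinct devices. Its output is $Y(X)=\bigcup_{(i,\mu)\in X}M_{i,\mu}$.

**Definition 1.** A code is *$d$-separable* if distinct transmissions have distinct outputs. It is *$(d,\nu)$-disjunct* if $|M_{i,\mu}\setminus Y(X)|>\nu$ for every transmission $X$ and every $(i,\mu)\notin X$. It is *$d$-disjunct* if it is $(d,0)$-disjunct.

A code is separable exactly when some decoder never errs. It is disjunct exactly when the cover decoder, which returns all codewords contained in the output, never errs. For $m=1$ these are the notions of [1]. Let $t_{\rm sep}(n,m,w)\le t_{\rm dis}(n,m,w)$ be the least lengths of $d$-separable and $d$-disjunct codes.

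To treat the two kinds of code together, we put
$$(g,h)=\begin{cases}(d,\ d-1)&\text{for disjunct codes},\\ (d-1,\ \lfloor (d-1)/2\rfloor)&\text{for separable codes}.\end{cases}\tag{2}$$
In both cases $h<g$.

### B. Relevant Lower Bounds

For fixed $d,w$, a $d$-disjunct matrix with $t$ rows and column weights at most $w$ has $O(t^{\lceil w/d\rceil})$ columns [4]. Every $d$-separable matrix is $(d-1)$-disjunct. These facts give the lower bounds in the first two rows of Table I.

The second fact is proved by adding a covered column to the active set. That step is unavailable in our model when the column belongs to a device that is already active.

We will use the following form of Shearer's inequality.

**Lemma 1** ([17]). *Let $E$ be a finite set of $k$-tuples and let $1\le s\le k$. If every projection of $E$ onto $s$ coordinates has at most $L$ elements, then $|E|\le L^{k/s}$.*

### C. Hopping Codes via Error Correcting Codes

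Give each device $i$ a *hop word* $P_i\in[q]^w$, and each message $\mu$ a *data word* $C_\mu\in[Q]^w$. The resulting *hopping code* has length $t=wqQ$ and codewords
$$M_{i,\mu}=\{(j,P_i(j),C_\mu(j)):j\in[w]\}.$$
We call the elements of $[w]\times[q]$ *cells*. Device $i$ occupies the $w$ cells $(j,P_i(j))$, whatever its message. In each cell, the receiver sees the set of data symbols sent there.

For $1\le k\le w$, there is a prime power $Q$ with $\max\{w,m^{1/k}\}\le Q\le2wm^{1/k}$. A Reed–Solomon code of dimension $k$ over $\mathbb F_Q$ then supplies $m$ words, any two of which agree in at most $k-1$ positions. Hop words can be obtained in the same way.

## III. Main Results

### A. Disjunct Codes

One lemma gives all our lower bounds. It removes from each codeword a part that other devices can imitate. What remains must carry the whole message, while each of its subsets of a certain size must nearly identify the device.

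**Lemma 2.** *Consider a $d$-disjunct or $d$-separable code of length $t$, with $(g,h)$ as in (2). There are integers $s,k$ with $1\le s\le k\le w-h(s-1)$ such that*
$$2t\ge (n/d)^{1/s}(m/3)^{1/k}\tag{3}$$
*and*
$$m\le 3\,k!\,(dw/n)^{g-h}\,(2t)^{k+g-h-1}.\tag{4}$$

*Proof.* Call $A\subseteq[t]$ *common* if more than $d$ devices have a codeword containing $A$, and *rare* otherwise. The empty set is common because $n>d$. Given a device $i$ and $p\le d$ common sets, some transmission by $p$ devices other than $i$ covers all these sets. Indeed, each set offers at least $d$ such devices, so distinct ones can be chosen in turn.

Let $c$ be a codeword of device $i$. For $j=1,\dots,g$, fix a largest common subset $A_j$ of $c\setminus(A_1\cup\dots\cup A_{j-1})$. The sizes $|A_j|$ are non-increasing.

There is a slot $\tau\in c\setminus(A_1\cup\dots\cup A_g)$. Otherwise $g$ other devices could cover $c$. For a disjunct code this is forbidden outright. For a separable code, adding $c$ to that transmission of $d-1$ devices would leave the output unchanged.

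Define the *residue* of $c$ and its *type* $(s,k)$ by
$$R=c\setminus(A_1\cup\dots\cup A_h),\qquad s=|A_{h+1}|+1,\qquad k=|R| .$$
Since $R\supseteq A_{h+1}\cup\{\tau\}$, we have $s\le k\le w-h(s-1)$. By maximality, every $s$-subset of $R$ is rare, and so is every set $A_j\cup\{\tau\}$.

Different messages of one device have different residues. Suppose that their codewords $c,c'$ had the same residue $R$.

- In the disjunct case, $h=d-1$ other devices cover $c\setminus R$. Together with $c'$ they cover $c$.
- In the separable case, $2h\le d-1$ other devices cover both $c\setminus R$ and $c'\setminus R$. Adding $c$ or $c'$ then gives the same output.

Each case is a contradiction.

Let $r_i(s)$ be the number of rare $s$-sets contained in codewords of device $i$. Then $\sum_i r_i(s)\le d\binom ts\le dt^s/s!$, so
$$\sum_{i=1}^n\sum_{s\ge1}\frac{s!\,r_i(s)}{(2t)^s}\le d .$$
Hence we can fix a device $i$ with
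$$s!\,r_i(s)\le (d/n)(2t)^s\qquad\text{for all } s\ge1.\tag{5}$$
This device has $m$ distinct residues. Since $\sum_{1\le s\le k}1/k!=e<3$, at least $m/(3\,k!)$ of them have one type $(s,k)$.

List each of these residues in all $k!$ orders. This gives at least $m/3$ tuples, and each projection onto $s$ coordinates has at most $s!\,r_i(s)$ elements. Lemma 1 and (5) give (3).

Each of these residues is also the union of the $g-h$ rare sets $A_j\cup\{\tau\}$, $h<j\le g$, and a set of remaining slots. The sizes of these sets add up to $k+g-h-1$, and there are at most $w^{g-h}$ choices for the sizes. For each choice, (5) allows at most $(d/n)^{g-h}(2t)^{k+g-h-1}$ residues. This gives (4). ∎

**Theorem 1.** *For all $n>d\ge2$ and $m,w\ge1$,*
$$\frac1{6d}\,T_{d-1}(n,m,w)\le t_{\rm dis}(n,m,w)\le 4w^3\,T_{d-1}(n,m,w).$$

*Proof.* Apply Lemma 2 and put $l=s-1$. From $l+1\le k\le w-hl$ we get $l<w/(h+1)$. So (3) gives
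$$t\ge \frac1{6d}\,n^{\frac1{l+1}}m^{\frac1{w-hl}}\ge\frac1{6d}\,T_h(n,m,w).\tag{6}$$

For the upper bound, let $0\le l<w/d$ and $k=w-(d-1)l$, so that $k\ge l+1$. Take the hopping code with Reed–Solomon hop words of dimension $l+1$ and Reed–Solomon data words of dimension $k$. Its length is at most $4w^3n^{1/(l+1)}m^{1/k}$.

Codewords of different devices share at most $l$ slots. Two codewords of one device share at most $k-1$ slots. A transmission contains at most one codeword of any device. It therefore covers at most
$$\max\{dl,\ (d-1)l+k-1\}=w-1$$
slots of any codeword outside it. ∎

For $w\le d$ only $l=0$ is available, so time division is optimal up to the factors in the theorem. For large $w$ and long packets, the best $l$ is far below the value $\lceil w/d\rceil-1$ that is best for discovery alone. Noise costs $\nu$ further pulses.

**Corollary 1.** *For $w>\nu\ge0$, the least length of a $(d,\nu)$-disjunct code lies between $\frac1{6d}T_{d-1}(n,m,w-\nu)$ and $4w^3T_{d-1}(n,m,w-\nu)$.*

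*Proof.* Deleting $\nu$ slots from every codeword leaves a $d$-disjunct code, which gives the lower bound. For the upper bound, use the construction above with $l<(w-\nu)/d$ and $k=w-\nu-(d-1)l$. ∎

### B. Separable Codes

In this subsection and in the Appendix, $h=\lfloor (d-1)/2\rfloor$.

**Theorem 2.** *For all $n>d\ge2$ and $m,w\ge1$, we have $t_{\rm sep}(n,m,w)\ge T_h(n,m,w)/(6d)$. If $m\ge n^{d/2+4}$, then*
$$t_{\rm sep}(n,m,w)\le\begin{cases}90\,dw^3\;T_h(n,m,w)&\text{for odd } d\ge5,\\ K_{d,w,\varepsilon}\;T_h(n,m,w)^{1+\varepsilon}&\text{for even } d\ge10\text{ and every }\varepsilon>0,\end{cases}$$
*where $K_{d,w,\varepsilon}$ does not depend on $n$ or $m$.*

The upper bound comes from the next proposition, which has no condition on $m$.

**Proposition 1.** *Suppose that $l=0$, or that $l\ge1$ and $w\ge(d-1)l+2$. Put $T=n^{1/(l+1)}m^{1/(w-hl)}$. Then $t_{\rm sep}\le90dw^3T$ for odd $d\ge5$, and $t_{\rm sep}\le K_{d,w,\varepsilon}T^{1+\varepsilon}$ for even $d\ge10$ and every $\varepsilon>0$.*

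*Proof of Theorem 2.* The lower bound is (6), whose derivation applies equally to separable codes.

Let $\phi(l)=\frac{\log n}{l+1}+\frac{\log m}{w-hl}$, and let $l$ be the smallest minimizer in (1). It suffices to show that Proposition 1 applies to $l$. If it does not, then $l\ge1$ and $w\le(d-1)l+1$. Hence $w-hl\le(d-h)l$ and $w-hl+h\le(d-h)(l+1)$, and
$$\phi(l)-\phi(l-1)=\frac{h\log m}{(w-hl)(w-hl+h)}-\frac{\log n}{l(l+1)}\ge\frac1{l(l+1)}\left(\frac{h\log m}{(d-h)^2}-\log n\right).$$
For the stated values of $d$ we have $(d-h)^2/h\le d/2+4$. So the right side is non-negative, contrary to the choice of $l$. ∎

Some condition on $m$ is necessary. If $m=1$ and $h+2\le w\le d-1$, then $T_h\le\sqrt n$, while a separable code is $(d-1)$-disjunct and needs length $\Omega(n)$.

We now prove Proposition 1. The idea is that one interferer whose symbol is already known does no harm, so it takes two known interferers to hide a symbol. We choose the hop words so that the receiver can always decode the active devices one after another.

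For a set $U$ of devices, let $\Gamma(U)$ be the set of cells they occupy, and put $\operatorname{ex}(U)=w|U|-|\Gamma(U)|$. A cell occupied by $x\ge1$ members of $U$ contributes $x-1$ to $\operatorname{ex}(U)$.

**Lemma 3.** *For $q=\lceil44dw\,n^{1/(l+1)}\rceil$, there are $n$ hop words in $[q]^w$ such that*
$$\operatorname{ex}(U)\le(|U|-1)(l+1)-1\qquad\text{whenever } 2\le|U|\le2d.\tag{7}$$
*In particular, two devices share at most $l$ cells.*

*Proof.* Choose $2n$ words independently and uniformly. Fix a set $U$ of $u$ of them, where $2\le u\le 2d$, and reveal their symbols word by word. Each of the $(u-1)w$ symbols after the first word falls in an already occupied cell with conditional probability at most $2d/q$. The number of such events is $\operatorname{ex}(U)$. With $r=(u-1)(l+1)$,
$$\Pr[\operatorname{ex}(U)\ge r]\le\binom{(u-1)w}{r}\Big(\frac{2d}q\Big)^r\le\Big(\frac{2edw}q\Big)^r\le(8n)^{1-u}.$$
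The expected number of sets violating (7) is at most $\sum_{u\ge2}(2n)^u(8n)^{1-u}=2n/3$. Take an outcome with at most that many, and delete one word from each. ∎

**Lemma 4.** *Assume (7), with $d\ge3$, $l\ge1$ and $w\ge(d-1)l+2$. Then $\Gamma(S)$ determines $S$ among sets of at most $d$ devices.*

*Proof.* Suppose $\Gamma(S)=\Gamma(S')$ with $S\ne S'$ and $|S|\le|S'|\le d$. The cells of a device in $S'\setminus S$ are covered by $S$. Since $w>(d-1)l$, this forces $|S|=|S'|=d$. Put $U=S\cup S'$ and $p=|U|-d$.

If $p\ge2$, then $|\Gamma(U)|\le dw$ gives $\operatorname{ex}(U)\ge pw$. Moreover,
$$pw-(d+p-1)(l+1)\ge l\big((p-1)(d-2)-1\big)+p-d+1\ge0,$$
which contradicts (7).

If $p=1$, every cell of $\Gamma(U)$ outside $\Gamma(S\cap S')$ is shared by the two devices outside $S\cap S'$. So $|\Gamma(U)|\le(d-1)w+l$, and
$$\operatorname{ex}(U)\ge2w-l\ge(2d-3)l+4>d(l+1).$$
This also contradicts (7). ∎

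Suppose the receiver knows the active set $S$ and the messages of all active devices outside a set $U\subseteq S$. Call a cell of a device $i\in U$ *blocked* if it is occupied by a second member of $U$, or by at least two members of $S\setminus U$.

The data symbol of $i$ can be read in every unblocked cell. This is clear if $i$ is alone there. Otherwise exactly one other device is present, with a known symbol $\sigma$. The receiver sees $\{\sigma\}$ or $\{\sigma,\sigma'\}$, and the symbol of $i$ is $\sigma$ or $\sigma'$ respectively. Thus, if the data words have dimension $k=w-hl$, any device with at most $hl$ blocked cells can be decoded.

**Lemma 5.** *Assume (7). Suppose that $d\ge5$ is odd and $l\ge1$, or that $d\ge10$ is even and $l\ge2$. If $U\subseteq S$, $|S|\le d$ and $|U|\ge2$, then some member of $U$ has at most $hl$ blocked cells.*

*Proof.* Let $u=|U|$, and suppose that every member of $U$ has at least $hl+1$ blocked cells. Consider a blocked cell with $x\ge1$ members of $U$ and $y$ members of $S\setminus U$. Then $x\ge2$ or $y\ge2$, so
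$$2x\le(x+y-1)+3(x-1).$$
Summing over the blocked cells and using (7),
$$2u(hl+1)\le\operatorname{ex}(S)+3\operatorname{ex}(U)\le(d+3u-4)(l+1)-4 .$$
Equivalently, $l\Lambda\le d+u-8$, where $\Lambda=2uh-d-3u+4$.

For odd $d$, the number $\Lambda=(u-1)(d-4)$ is positive and exceeds $d+u-8$ by $(u-2)(d-5)+2>0$. For even $d$,
$$\Lambda=d+u-8+(u-2)(d-6)\ge d+u-8>0,$$
and $l\ge2$. In both cases $l\Lambda>d+u-8$, a contradiction. ∎

*Proof of Proposition 1 for $l=0$ and for odd $d$.* For $l=0$ and any $d$, use the disjunct code from Theorem 1.

Now let $d$ be odd and $l\ge1$. Take the hop words of Lemma 3 and Reed–Solomon data words of dimension $k=w-hl$. The length is at most
$$w\cdot45dw\,n^{1/(l+1)}\cdot2w\,m^{1/k}=90dw^3T.$$
The output reveals $\Gamma(S)$, and hence $S$ by Lemma 4. Starting from $U=S$, Lemma 5 lets the receiver decode devices until only one is left. Each blocked cell of that device holds two other devices, and each other device lies in at most $l$ of its cells. So it has at most $(d-1)l/2=hl$ blocked cells and can be decoded too. ∎

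For even $d$ the last count exceeds $hl$ by $l/2$. The Appendix removes this loss with a nonlinear data code.

## IV. Encoding & Decoding

A codeword of a hopping code is obtained from one hop word and one data word. The codes of Theorem 1 are explicit, while the hop words of Lemma 3 are chosen at random.

In Theorem 1, and in Proposition 1 for odd $d$, decoding needs no search through the $m$ messages. The receiver first lists the devices whose cells are all occupied.

- In Theorem 1 this list is the active set. Each active device is alone in at least $k$ cells, so its message follows by interpolation.
- In Proposition 1 with $l\ge1$, the list contains the active set and at most one further device. This follows from the first step and the case $p=2$ in the proof of Lemma 4. If the list has at most $d$ members, it is the active set. Otherwise the receiver tries omitting each member. It then performs at most $d$ interpolations, in the order given by Lemma 5.

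Given a table of the hop words, both decoders use $O(t+nw)+\operatorname{poly}(d,w)$ table lookups and field operations. We make no efficiency claim for even $d$.

## V. Low-Energy Massive Random Access

We now fix the length and minimize the energy. For real $a,b>0$, let $w_{\rm dis}(a,b)$ be the least $w$ such that $t_{\rm dis}(\lceil t^a\rceil,\lceil t^b\rceil,w)\le t$ for all large $t$. Define $w_{\rm sep}(a,b)$ in the same way. Put
$$F_{g,h}(a,b)=\begin{cases}g\Big(a+\dfrac b{g-h}\Big),& b\le \dfrac{(g-h)^2}{h}\,a,\\[8pt] \big(\sqrt b+\sqrt{ha}\big)^2,&\text{otherwise}.\end{cases}$$

**Theorem 3.** *Let $a,b>0$. Let $w^*=w_{\rm dis}(a,b)$ with $d\ge2$, or let $w^*=w_{\rm sep}(a,b)$ with $d\in\{5,7\}$ or $d\ge9$. With $(g,h)$ as in (2),*
$$F_{g,h}(a,b)-d<w^*\le F_{g,h}(a,b)+2 .$$

*Proof.* For $y>0$ let $G(y)=y+b+ha+hab/y$. This function is convex, with its minimum at $y=\sqrt{hab}$. It follows that
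$$F:=F_{g,h}(a,b)=\min_{y\ge(g-h)a}G(y).$$

Suppose that codes with at most $w$ pulses exist for all large $t$. One pair $(s,k)$ from Lemma 2 occurs for infinitely many $t$. Comparing exponents in (3) and (4) gives
$$\frac as+\frac bk\le1,\qquad k-b+(g-h-1)\ge(g-h)a .$$
Put $y=k-b$. The first inequality gives $y>0$ and $s\ge a+ab/y$. Hence
$$w\ge h(s-1)+k\ge G(y)-h.$$
The second inequality gives $F\le G(y+g-h-1)\le G(y)+g-h-1$. Therefore $w\ge F-g+1>F-d$.

For the upper bound, let $y\ge(g-h)a$ satisfy $G(y)=F$. Put $s_0=a+ab/y$ and $k_0=b+y$. Then
$$\frac a{s_0}+\frac b{k_0}=1,\qquad hs_0+k_0=F,\qquad k_0=\frac ya\,s_0\ge(g-h)s_0 .$$
Take $l=\lfloor s_0\rfloor$, $k=\lfloor k_0\rfloor+2$ and $w=hl+k$. Then $gl+2\le w\le F+2$, and $a/(l+1)+b/k<1$. Theorem 1, or Proposition 1 with small $\varepsilon$, gives a code of length at most $t$ for all large $t$. ∎

For example, take $d=21$, $a=5$ and $b=100$. Any disjunct or separable matrix with $nm$ columns needs more than $2080$ pulses. Theorem 3 gives at most $402$ pulses with the cover decoder and at most $293$ with successive cancellation.

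The cross term $2\sqrt{hab}$ arises because more overlap between hop words leaves more room for data in each pulse, but also exposes more pulses to interference. Lemma 2 shows that every zero-error code faces this trade-off.

## VI. Conclusion & Discussion

Treating messages as extra group testing items can waste a factor close to $d$ in energy. For fixed $d,w$, we found the optimal order of the length under cover decoding. Under arbitrary decoding with $d\in\{5,7\}$ or $d\ge9$, we found the optimal exponent for long packets, and the optimal energy to within $d$ pulses for all $a,b>0$.

Several questions about separable codes remain open. We do not know the exact exponent in general when $m<n^{d/2+4}$. Our constructions do not cover $d\in\{2,3,4,6,8\}$ or noisy outcomes. Finally, we do not know whether the factor $T_h^{o(1)}$ for even $d$ is necessary, as the analogous factor is in the Ruzsa–Szemerédi problem.

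## Appendix

### A. Proof of Proposition 1 for Even $d$ and $l\ge2$

Fix distinct integers $\alpha_1,\dots,\alpha_w$ and let $1\le k\le w$. Consider the vector-valued polynomials $f(\xi)=\sum_{r=0}^{k-1}\beta_r\xi^r$ with $\beta_r\in[B]^N$. Each inner product $\langle\beta_r,\beta_{r'}\rangle$ lies in $[NB^2]$. So some class of at least $B^{Nk}/(NB^2)^{k^2}$ polynomials agrees on all these inner products.

We call the words $c=(f(\alpha_1),\dots,f(\alpha_w))$ of such a class a *sphere code of dimension $k$*. It has two properties.

- Each symbol of a word is a linear combination of any $k$ of its symbols, with coefficients depending only on the positions. In particular, distinct words agree in at most $k-1$ positions.
- For all $j,j'$, the inner product $\langle c(j),c(j')\rangle$ is the same for every word $c$.

For fixed $N$ there are $\Omega(B^{k(N-2k)})$ words, over an alphabet of size $O(B^N)$. Choose $N>2k$ with $N/(N-2k)\le1+\varepsilon$. We obtain $m$ words over an alphabet of size $O(m^{(1+\varepsilon)/k})$, with a constant independent of $m$.

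**Lemma 6.** *Let $c,c',z$ be words of a sphere code of dimension $k$, with $z(j_0)=c'(j_0)\ne c(j_0)$ for some $j_0$. Then at most $k-1$ positions $j$ satisfy $c(j)\in\{c'(j),z(j)\}$.*

*Proof.* At such a position, $\langle c(j),c'(j_0)\rangle$ equals $\langle c'(j),c'(j_0)\rangle$ or $\langle z(j),z(j_0)\rangle$. Either way it equals $\langle c(j),c(j_0)\rangle$. If there were $k$ such positions, $c(j_0)$ would be a linear combination of the corresponding $c(j)$. This would give
$$\langle c(j_0),c'(j_0)\rangle=\|c(j_0)\|^2=\|c'(j_0)\|^2,$$
and hence $c(j_0)=c'(j_0)$. ∎

Now let $d=2h+2\ge10$ and $l\ge2$. Use the hop words of Lemma 3, with data words from a sphere code of dimension $k=w-hl$. The length is at most $K_{d,w,\varepsilon}T^{1+\varepsilon}$. By Lemmas 4 and 5, the output determines the active set and the messages of all but one device $i$.

Suppose that two data words $c\ne c'$ for device $i$ give the same output. Let $D$ be the set of positions where they differ, so $|D|\ge w-k+1=hl+1$. For every $j\in D$, both $c(j)$ and $c'(j)$ must be sent in the cell $(j,P_i(j))$ by other devices. Call these the $c$-pulses and the $c'$-pulses. There are at most $2h+1$ other active devices, and each sends at most $l$ of these pulses in total.

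If no device sends pulses of both kinds, then one kind is sent by at most $h$ devices. This gives $|D|\le hl$, which is false.

So some device, with data word $z$, sends both kinds. By Lemma 6, at least $w-k+1=hl+1$ positions satisfy $c(j)\notin\{c'(j),z(j)\}$. Hence this device misses at least $hl+1$ of the $c$-pulses. By symmetry it misses at least $hl+1$ of the $c'$-pulses. The remaining devices send at most $2hl$ pulses of the two kinds, which is too few. Thus the message of $i$ is also determined. ∎

### B. Proof of Proposition 1 for Even $d$ and $l=1$

Write $d=2p$, so that $p=h+1\ge5$ and $w\ge d+1$. Here the hop words will come from a sphere code, with evaluation points supplied by the next lemma.

**Lemma 7.** *For $p\ge5$, there are distinct integers $\alpha_1,\dots,\alpha_w$ with the following properties.*

*(i) $\alpha_{j_1}+\alpha_{j_2}\ne\alpha_{j_3}+\alpha_{j_4}$ whenever $j_1\notin\{j_3,j_4\}$.*

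*(ii) For every proper edge colouring $\pi$ of $K_{p,p}$ with colours in $[w]$, the system*
$$(x_v-x_{v'})+\alpha_{\pi(vv')}(y_v-y_{v'})=0\qquad\text{for all edges } vv'\tag{8}$$
*in $4p$ real unknowns has a solution space of dimension at most $3$.*

*Proof.* First treat the $\alpha_j$ as indeterminates. Fix $\pi$, and let $V$ be the solution space of (8) over $\mathbb Q(\alpha_1,\dots,\alpha_w)$. If every solution has $y_v=y_{v'}$ on every edge, then $\dim V=2$.

Otherwise take a solution $(x,y)$ and an edge, of colour $j$ say, on which $y_v\ne y_{v'}$. Let $V'\supseteq V$ be the solution space after the edges of colour $j$ are removed. Differentiating (8) with respect to $\alpha_j$ shows that $(\partial x/\partial\alpha_j,\partial y/\partial\alpha_j)$ lies in $V'$ but violates the equation of the chosen edge. Thus $\dim V<\dim V'$.

We claim that $\dim V'\le4$. Suppose an element of $V'$ has $x_v=y_v=0$ at two fixed vertices on one side. Whenever it vanishes at two neighbours of a vertex in the remaining graph, it vanishes at that vertex, because the two edges have different colours. The removed edges form a matching. So the two fixed vertices have at least $p-2$ common neighbours, and every vertex on their side is adjacent to at least $p-3\ge2$ of these. The element therefore vanishes on that whole side, and then on the other side. This proves the claim, and so $\dim V\le3$.

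Consequently, for each of the finitely many $\pi$, some minor of order $4p-3$ of (8) is a nonzero polynomial in the $\alpha_j$. Distinctness and (i) also ask only that finitely many nonzero polynomials do not vanish. Choose integers at which none of these polynomials vanishes. ∎

Take $n$ hop words from a sphere code of dimension $2$ with these $\alpha_j$. Take Reed–Solomon data words of dimension $k=w-h$. The length is at most $K_{d,w,\varepsilon}T^{1+\varepsilon}$.

Say that two devices *meet* if they share a cell. Two devices share at most one cell. By Lemma 6 with dimension $2$, no three devices meet pairwise in three distinct cells. Since $w>d$, the active set $S$ consists exactly of the devices whose cells are all occupied.

It remains to show that every nonempty $U\subseteq S$ has a member with at most $h=p-1$ blocked cells. Suppose instead that every member has at least $p$.

A member that meets no other member of $U$ would need $2p$ other devices to block its cells, which is impossible. So two members $i,i'$ of $U$ share a cell $\gamma$. Each has at least $p-1$ further blocked cells, and each of these cells contains a device other than $i,i'$. No such device lies in two of these cells, or in one of them and in $\gamma$.

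As $|S|\le2p$, it follows that $|S|=2p$, that no third device lies in $\gamma$, and that every other device is alone with $i$ or $i'$ in a blocked cell. Every other device therefore belongs to $U$, so $U=S$. The argument now applies to every pair of active devices that meet, so no cell holds three active devices.

The graph of meetings on $S$ is thus triangle-free, with $2p$ vertices and minimum degree at least $p$. Hence it is $K_{p,p}$. Colouring each edge by the position of its cell gives a proper edge colouring $\pi$.

Let $x_v+y_v\xi$, with $x_v,y_v\in\mathbb Z^N$, be the polynomial of device $v$. Each of the $N$ coordinates solves (8). The solution space has dimension at most $3$, and contains both $(x_v,y_v)\equiv(1,0)$ and $(x_v,y_v)\equiv(0,1)$. Therefore the vectors $y_v$ lie on one line. They also lie on one sphere, so they take at most two values.

Adjacent devices have different $y_v$, since otherwise (8) would make their hop words equal. So $y_v=y$ on one side and $y_v=y'\ne y$ on the other. The alternating sum of (8) around a $4$-cycle $v_1v_1'v_2v_2'$ now gives
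$$\big(\alpha_{\pi(v_1v_1')}+\alpha_{\pi(v_2v_2')}-\alpha_{\pi(v_1v_2')}-\alpha_{\pi(v_2v_1')}\big)(y-y')=0 .$$
Since $\pi$ is proper, this contradicts Lemma 7(i). Hence all active devices can be decoded in succession, which completes the proof of Proposition 1. ∎
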